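\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\L{\mathfrak{L}}
\def\B{\mathfrak{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Absence of concave corners in the classical capacity of finite-dimensional channels, and a converse to the continuity bound for the quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuity bounds limit the rate at which a capacity can vary with the channel. We ask whether the regularized capacities obey any finer law.

The classical capacity does. Take a channel whose output entropy is bounded on the admissible inputs, for example any channel with finite-dimensional output. We prove that the capacity is Fr\'echet subdifferentiable at this channel with respect to all perturbations that can be applied with both signs. So it has no concave corner inside any segment of such channels. Its defects of convexity at different scales satisfy an integral bound, with right hand side at most $2\log d$ for output dimension $d$. No additivity is assumed.

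For the quantum and private capacities there is no such law at the scale $\log d$. Every function on $[0,1]$ with Lipschitz constant at most $1/20$ is, up to an additive constant, a uniform limit of these capacities divided by $\log d$, taken along segments of channels with $d\to\infty$. For the quantum capacity the known continuity bound forces the Lipschitz constant of such a limit to be at most $2$. Up to a universal factor and an additive constant, it is therefore the only restriction.
\end{abstract}

\tableofcontents

\section{Introduction}

The classical capacity $C$, the quantum capacity $Q$ and the private capacity $P$ of a quantum channel are limits of optimization problems of growing size. They can rarely be evaluated, so it matters which properties they have as functions of the channel. The basic one is uniform continuity, proved by Leung and Smith \cite{LS}. Shirokov \cite[Section 5.2]{Sh} improved their estimates to
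\begin{equation}\label{cb}
|F(\Phi)-F(\Psi)|\leq 2\varepsilon\log d_B+g(\varepsilon),\qquad F=C,\,Q,
\end{equation}
where $\varepsilon=\frac12\|\Phi-\Psi\|_\diamond$, $d_B$ is the output dimension and $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. He showed that the main term is optimal for $Q$. The continuity bound for the conditional entropy, on which such estimates rest, has since been made sharp \cite{BLT,BCKLZ}.

A continuity bound compares two channels, and its tightness is shown by a pair of channels. This leaves open what the capacity can do along a whole segment. The Holevo capacity is convex, but it can differ from $C$ \cite{Has}, and by an arbitrarily large amount \cite{Wang}. Regularization removes the evident reason for convexity, since $\Phi^{\otimes n}$ is a polynomial of degree $n$ in $\Phi$. Indeed, $Q$ and $P$ are not convex \cite{SY,ES}. So one may ask whether (\ref{cb}) is all the regularity that a regularized capacity has. In this paper we show that the answers for $C$ and for $Q$ are opposite.

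In Section 3 we consider the classical capacity, with or without an energy constraint. We assume that the output entropy of $\Phi$ is bounded on the admissible inputs. We prove (Theorem \ref{main}A) that there is a linear functional $\xi$ such that
$$
C(\Phi+\Delta)\geq C(\Phi)+\xi(\Delta)-o(\|\Delta\|_\Phi)
$$
for the perturbations $\Delta$ for which both maps $\Phi\pm\Delta$ are channels. Here $\|\cdot\|_\Phi$ is the norm having these perturbations as its unit ball. For a finite-dimensional channel with Choi matrix of full rank this covers all nearby channels. Thus $C$ retains, to first order, the supporting hyperplanes of a convex function.

We also obtain a uniform estimate (Theorem \ref{main}B). Bound (\ref{cb}) allows a defect of convexity of order $\varepsilon\log d_B$ at every scale $\varepsilon$. We show that, at a given channel, this can happen only at a bounded number of dyadic scales. As a consequence, an upper bound on $C$ with a concave corner can be lowered at this corner by an explicit amount (Corollary \ref{gap}).

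In Section 4 we prove a converse to (\ref{cb}) for the quantum capacity (Theorem \ref{univ}). Let $f$ be any function on $[0,1]$ with Lipschitz constant at most $1/20$, shifted so that $f(0)=3/20$. Then there are segments of finite-dimensional channels $\Phi_p$ on which both $Q$ and $P$ equal $(f(p)+o(1))\log d_B$ as $d_B\to\infty$. The constant does not depend on how often $f$ oscillates. The construction develops the retrocorrectable and rocket channels of \cite{BDSS,LWZG,SS}. We use many pairs of such channels with different register sizes. A strong converse, obtained by the polynomial method of \cite{Kon}, prevents unwanted cooperation between the pairs.

Applications and the remaining questions are given in Section 5.

\section{Preliminaries}

Hilbert spaces are separable, and in Section 4 they are finite-dimensional. Logarithms are binary. We write $H(\rho)$ for the von Neumann entropy, $H(\rho\|\sigma)$ for the relative entropy and $\chi$ for the Holevo quantity. Standard properties of these quantities, of the conditional entropy and of the mutual information can be found in \cite{Hol,Wilde}. The binary entropy $h_2$ satisfies
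\begin{equation}\label{coin}
1-h_2\!\left(\tfrac{1+y}{2}\right)\leq y^2,\qquad y\in[0,1],
\end{equation}
since the left hand side is a series in $y^2,y^4,\ldots$ with positive coefficients summing to one.

Fix a positive operator $H_A$ on the input space and a number $E$. For a state $\psi$ of $A^n$ let $\bar\psi=n^{-1}\sum_i\psi_{A_i}$. Call $\psi$ \emph{admissible} if $\Tr H_A\bar\psi\leq E$. We assume that admissible states exist. The unconstrained case corresponds to $H_A=0$. We consider channels $\Phi:A\to B$ such that
\begin{equation}\label{cond}
h_\Phi\doteq\sup\{H(\Phi(\rho))\,|\,\Tr H_A\rho\leq E\}<+\infty.
\end{equation}
This holds if $d_B=\dim\H_B$ is finite. It also holds if $B$ is a finite system of oscillators and admissible inputs give outputs of bounded mean energy. Under condition (\ref{cond}) the \emph{classical capacity} is \cite[Ch.11]{Hol}
\begin{equation}\label{C-def}
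C(\Phi)=\sup_n\,\sup\; n^{-1}\chi(\{p_x,\Phi^{\otimes n}(\rho_x)\}),
\end{equation}
where the inner supremum is over finite ensembles with admissible average state.

The \emph{quantum capacity} $Q$ is the regularized maximal coherent information. The \emph{private capacity} is $P(\Phi)=\lim_n n^{-1}P^{(1)}(\Phi^{\otimes n})$. Here $P^{(1)}$ is the supremum of $I(X\!:\!B)-I(X\!:\!\mathcal{E})$ over input ensembles indexed by $X$, and $\mathcal{E}$ is the environment. One has $Q\leq P$ \cite{Wilde}. We will use two elementary facts.
\begin{itemize}
\item[(a)] $P^{(1)}$ does not increase under pre- or post-processing of a channel.
\item[(b)] Any classical output register is also known to the environment. So, by the chain rule, $I(X\!:\!B)-I(X\!:\!\mathcal{E})$ is the average of the same differences conditioned on this register. In particular, tensoring with a noiseless classical channel does not change $P^{(1)}$.
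\end{itemize}

We will also use Frenkel's formula \cite{Fr}, in the form given in \cite[Eq.(1)]{BLT}. For finite-dimensional states with $\mathrm{supp}\,\rho\subseteq\mathrm{supp}\,\sigma$,
\begin{equation}\label{frenkel}
H(\rho\|\sigma)=\log e\int_1^\infty\left(\frac{\Tr[\rho-t\sigma]_+}{t}+\frac{\Tr[\sigma-t\rho]_+}{t^2}\right)dt,
\end{equation}
where $[\,\cdot\,]_+$ denotes the positive part.

\section{One-sided smoothness of the classical capacity}

\subsection{Subdifferentiability and the integral bound}

For a channel $\Phi$ let $\B_\Phi$ be the set of maps $\Delta$ such that $\Phi+\Delta$ and $\Phi-\Delta$ are channels. This set is symmetric, convex, closed and bounded. So it is the unit ball of a norm $\|\cdot\|_\Phi$ on its real linear span $\L_\Phi$. If $\Phi$ satisfies (\ref{cond}) and $\Delta\in\B_\Phi$, then $h_{\Phi+\Delta}\leq 2h_\Phi$ by concavity and nonnegativity of the entropy.

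Define the \emph{defect of convexity} of $C$ at the scale $\varepsilon\in(0,1]$ by
$$
D_\Phi(\varepsilon)=\sup_{\|\Delta\|_\Phi\leq\varepsilon}\left[C(\Phi)-\tfrac12C(\Phi+\Delta)-\tfrac12C(\Phi-\Delta)\right].
$$

\begin{theorem}\label{main}
Let $\Phi$ be a channel satisfying (\ref{cond}), and let
$$
K=2\min\{h_\Phi,\log\dim\H_A\}.
$$

{\rm A)} There are a bounded linear functional $\xi$ on $\L_\Phi$ and a nondecreasing function $w:(0,1]\to[0,K]$ with $w(+0)=0$ such that
\begin{equation}\label{sub-q}
C(\Phi+\Delta)\geq C(\Phi)+\xi(\Delta)-2s\,w(s)-\frac{5\|\Delta\|_\Phi^2}{s}
\end{equation}
whenever $s\in(0,1]$ and $\|\Delta\|_\Phi\leq s$. In particular,
\begin{equation}\label{sub}
C(\Phi+\Delta)\geq C(\Phi)+\xi(\Delta)-o(\|\Delta\|_\Phi)\quad\textrm{as}\quad\|\Delta\|_\Phi\to0.
\end{equation}

{\rm B)} For any $\lambda\in(0,1]$,
\begin{equation}\label{dini}
\int_0^1\left[D_\Phi(\lambda s)-2\lambda^2s\right]_+\frac{ds}{s^2}\leq K.
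\end{equation}
\end{theorem}

\begin{remark}
In finite dimensions $K\leq2\log\min\{d_A,d_B\}$. If the Choi matrix of $\Phi$ has full rank, then $\L_\Phi$ contains all differences of channels and $\|\cdot\|_\Phi$ is equivalent to the diamond norm.

For other channels the restriction to $\L_\Phi$ cannot be dropped in general. Depolarizing noise of strength $p$ lowers the capacity of the identity channel by an amount of order $p\log(1/p)$ \cite[Section 5]{Sh}.
\end{remark}

\begin{remark}
Bound (\ref{cb}) gives only $D_\Phi(\varepsilon)=O(\varepsilon\log(d_B/\varepsilon))$. This does not make the integral in (\ref{dini}) finite.
\end{remark}

The idea of the proof is to regard a small perturbation as a larger one applied at a sparse random set of positions. We then compare it with erasure of these positions. The cost of the comparison is the curvature of the output entropy in the erasure probability, and the total curvature is at most $K$. The function $\varphi(s,0)$ below is a quantum version of the extrinsic information transfer function of coding theory \cite{AKB}. The use of an erasure parameter to control correlations is known from classical inference \cite{Mon}.

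\medskip
\emph{Proof.} For an admissible state $\psi$ of $A^n$ and a channel $\Psi$ satisfying (\ref{cond}) put
\begin{equation}\label{J}
J(\Psi,\psi)=H(\Psi(\bar\psi))-n^{-1}H(\Psi^{\otimes n}(\psi)).
\end{equation}
By Lemma \ref{formula} below, $C(\Psi)$ is the supremum of $J(\Psi,\psi)$ over $n$ and $\psi$. We first work with a fixed $\psi$.

\smallskip
\emph{Step 1: auxiliary functions.} For $\Delta\in\B_\Phi$ and $T\subseteq\{1,\ldots,n\}$ let $\omega^T$ be the state of $B^n$ obtained from $\psi$ by applying $\Phi+\Delta$ at the positions in $T$ and $\Phi$ elsewhere. Put $\omega=\omega^{\emptyset}$. Let $T$ contain each position independently with probability $s$, and let $S$ be its complement. Define
$$
e(\Delta)=H((\Phi+\Delta)(\bar\psi)),\qquad
\varphi(s,\Delta)=\frac1n\sum_{i=1}^n\Ex\,H(B_i|B_{S\setminus\{i\}})_{\omega^{\{i\}}}.
$$
By concavity, $n^{-1}\sum_iH(B_i)_{\omega^{\{i\}}}\leq e(\Delta)\leq2h_\Phi$. So all the entropies involved are finite, and $|\varphi|\leq2h_\Phi$.

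By strong subadditivity $\varphi(s,\Delta)$ is nondecreasing in $s$. Moreover,
\begin{equation}\label{range}
\varphi(1,0)-\varphi(0,0)=\frac1n\sum_iI(B_i\!:\!B_{\{i\}^c})_\omega\leq K,
\end{equation}
since the $i$-th mutual information is at most $2H(B_i)_\omega$ and, by data processing, at most $2\log\dim\H_A$.

Call a function $u$ on $\B_\Phi$ \emph{regular} if it is concave, $|u|\leq2h_\Phi$, and
\begin{equation}\label{reg}
u(0)-\tfrac12u(\Delta)-\tfrac12u(-\Delta)\leq\|\Delta\|_\Phi^2.
\end{equation}
We claim that $e$ and all the functions $\varphi(s,\cdot)$ are regular. They are concave because the entropy and the conditional entropy are concave. To prove (\ref{reg}) let $y=\|\Delta\|_\Phi>0$. The maps $\Phi_\pm=\Phi\pm\Delta/y$ are channels, and
\begin{equation}\label{signs}
\Phi=\tfrac12\Phi_++\tfrac12\Phi_-,\qquad
\Phi\pm\Delta=\tfrac{1\pm y}{2}\,\Phi_++\tfrac{1\mp y}{2}\,\Phi_-.
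\end{equation}
So each of these channels is implemented by drawing a sign and applying $\Phi_+$ or $\Phi_-$.

Let a uniform bit $X$ choose between $\Phi+\Delta$ and $\Phi-\Delta$. For $u=e$ the left hand side of (\ref{reg}) is $I(X\!:\!B)$. For $u=\varphi(s,\cdot)$ it is an average of the quantities
$$
I(X\!:\!B_i|B_{S\setminus\{i\}})\leq I(X\!:\!B_iB_{S\setminus\{i\}}).
$$
By data processing, each of them is at most the mutual information between $X$ and the sign. The latter is at most $y^2$ by (\ref{coin}). This proves the claim.

\smallskip
\emph{Step 2: comparison with erasure.} Since $\Phi+s\Delta=(1-s)\Phi+s(\Phi+\Delta)$, we have $(\Phi+s\Delta)^{\otimes n}(\psi)=\Ex\,\omega^T$. Hence
$$
H((\Phi+s\Delta)^{\otimes n}(\psi))=\Ex\,H(\omega^T)+I(T\!:\!B^n).
$$
In representation (\ref{signs}) the output depends on $T$ only through the $n$ signs. The $i$-th sign is uniform if $i\notin T$ and has bias $y$ if $i\in T$. The mutual information between $T$ and the signs is at most the average relative entropy of their conditional distribution with respect to the uniform one. So (\ref{coin}) gives $I(T\!:\!B^n)\leq nsy^2$.

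For $i\in T$ the states $\omega^T$ and $\omega^{\{i\}}$ have the same marginal on $B_iB_S$. So strong subadditivity implies
$$
H(\omega^T)\leq H(B_S)_\omega+\sum_{i\in T}H(B_i|B_S)_{\omega^{\{i\}}}.
$$
The expectation of the sum is $ns\varphi(s,\Delta)$, since $S\setminus\{i\}$ is independent of the event $i\in T$. Differentiating the product measure of $S$ we get
$$
\frac{d}{ds}\,\Ex\,H(B_S)_\omega=-n\varphi(s,0).
$$
Put
$$
r(s)=\int_0^s[\varphi(s,0)-\varphi(v,0)]\,dv\geq0.
$$
The above relations show that, for all $\Delta\in\B_\Phi$ and $s\in(0,1]$,
\begin{equation}\label{basic}
\begin{array}{rl}
C(\Phi+s\Delta)\,\geq&\!\! J(\Phi,\psi)+e(s\Delta)-e(0)-r(s)\\[4pt]
&\!\!-\,s[\varphi(s,\Delta)-\varphi(s,0)]-s\|\Delta\|_\Phi^2.
\end{array}
\end{equation}
The function $r(s)/s^2$ is the derivative of $s^{-1}\int_0^s\varphi(v,0)dv$. So (\ref{range}) gives
\begin{equation}\label{r-int}
\int_0^1\frac{r(s)}{s^2}\,ds=\int_0^1\varphi(v,0)\,dv-\varphi(0,0)\leq K.
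\end{equation}

Now take admissible states $\psi_k$, of any block lengths, such that $J(\Phi,\psi_k)\to C(\Phi)$. Denote the corresponding functions by $e_k$, $\varphi_k$ and $r_k$.

\smallskip
\emph{Step 3: proof of B.} Average (\ref{basic}) over $\Delta$ and $-\Delta$, where $\|\Delta\|_\Phi\leq\lambda$. The terms containing $\varphi_k$ contribute a nonnegative amount by concavity. The terms containing $e_k$ contribute at least $-s^2\lambda^2$ by (\ref{reg}). Hence
$$
D_\Phi(\lambda s)\leq\liminf_{k\to\infty}r_k(s)+2\lambda^2s.
$$
Fatou's lemma and (\ref{r-int}) imply (\ref{dini}).

\smallskip
\emph{Step 4: proof of A.} The functions $e_k$, $\varphi_k$ and $r_k$ are uniformly bounded. Let $e_*$, $\varphi_*$ and $r_*$ be their pointwise limits along a fixed free ultrafilter on $\mathbb{N}$. Then (\ref{basic}) holds for these limits, with $C(\Phi)$ in place of $J(\Phi,\psi)$.

Monotonicity and regularity are preserved by pointwise limits. So the limit
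$$
\varphi_+(\Delta)=\lim_{s\to+0}\varphi_*(s,\Delta)
$$
exists, and $e_*$, $\varphi_*(s,\cdot)$ and $\varphi_+$ are regular. Put $w(s)=\varphi_*(s,0)-\varphi_+(0)$. This function is nondecreasing, $w(+0)=0$, and $0\leq w\leq K$ by (\ref{range}).

For $0<v<s$ we have $r_k(s)\leq vK+s[\varphi_k(s,0)-\varphi_k(v,0)]$. Passing to the limit in $k$ and then letting $v\to+0$, we obtain
\begin{equation}\label{r-w}
r_*(s)\leq s\,w(s).
\end{equation}

A regular function $u$ is concave and bounded on the unit ball. By the Hahn--Banach theorem there is a bounded linear functional $u'$ such that $u(\Delta)\leq u(0)+u'(\Delta)$. Applying this inequality at $-\Delta$ and using (\ref{reg}) we get
\begin{equation}\label{grad}
u(\Delta)\geq u(0)+u'(\Delta)-2\|\Delta\|_\Phi^2.
\end{equation}
Concavity of $\varphi_*(s,\cdot)$, the inequality $\varphi_*(s,\cdot)\geq\varphi_+$ and (\ref{grad}) give, in this order,
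$$
\begin{array}{rl}
\varphi_*(s,\Delta)-\varphi_*(s,0)\!\!&\leq\,\varphi_*(s,0)-\varphi_*(s,-\Delta)\\[4pt]
&\leq\,w(s)+\varphi_+(0)-\varphi_+(-\Delta)\\[4pt]
&\leq\,w(s)+\varphi_+'(\Delta)+2\|\Delta\|_\Phi^2.
\end{array}
$$
Substitute this inequality, (\ref{r-w}) and (\ref{grad}) with $u=e_*$ into (\ref{basic}). With $\xi=e_*'-\varphi_+'$ we obtain
$$
C(\Phi+s\Delta)\geq C(\Phi)+\xi(s\Delta)-2s\,w(s)-5s\|\Delta\|_\Phi^2.
$$
This is (\ref{sub-q}) for the perturbation $s\Delta$.

Finally, fix $y\in(0,1]$ and take $s=\|\Delta\|_\Phi/y$ in (\ref{sub-q}). The error divided by $\|\Delta\|_\Phi$ equals $2w(s)/y+5y$, and it tends to $5y$ as $\|\Delta\|_\Phi\to0$. Since $y$ is arbitrary, (\ref{sub}) follows. $\square$

\subsection{The capacity formula used in the proof}

The following lemma is a form of the capacity formula due to Schmitt (see \cite[Eq.(6)]{Das} and the references given there). We include a direct proof covering the constrained case. It uses a de Finetti reduction with a fidelity factor, as in \cite{LW}.

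\begin{lemma}\label{formula}
If $\,\Psi$ satisfies (\ref{cond}), then $C(\Psi)=\sup J(\Psi,\psi)$, where $J$ is defined in (\ref{J}) and the supremum is over all $n$ and all admissible states $\psi$ of $A^n$.
\end{lemma}

\emph{Proof.} In (\ref{C-def}) it suffices to take rational probabilities $p_x=k_x/k$. Indeed, one can round down all the probabilities except that of a state with the least energy, and this preserves admissibility. The state $\psi=\bigotimes_x\rho_x^{\otimes k_x}$ is then admissible. Subadditivity and concavity of the entropy give
$$
n^{-1}\chi(\{p_x,\Psi^{\otimes n}(\rho_x)\})\leq J(\Psi,\psi).
$$

To prove the opposite inequality assume first that $d_B<+\infty$. Let $\psi$ be an admissible state of $A^n$, $\tau=\Psi(\bar\psi)$ and $m=nk$. Consider the uniform ensemble of all permutations of the $m$ subsystems of $\psi^{\otimes k}$. Its output Holevo quantity is $H(\sigma)-kH(\Psi^{\otimes n}(\psi))$, where $\sigma$ is the average output state. So it suffices to show that $\liminf_{k\to\infty}H(\sigma)/m\geq H(\tau)$.

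Fix $\delta>0$ and let $\Pi$ be any projector of rank at most $2^{m(H(\tau)-2\delta)}$. The permutation invariant state $\sigma$ has a purification $v$ in the symmetric subspace of $(\H_B\otimes\H_B)^{\otimes m}$. The projector onto this subspace is $c_m\int|\theta\rangle\langle\theta|^{\otimes m}d\theta$, where $c_m\leq(m+1)^{d_B^2}$. Hence
\begin{equation}\label{finetti}
\sqrt{\Tr\,\Pi\sigma}=\|(\Pi\otimes I)v\|\leq c_m\max_\theta\,|\langle\theta^{\otimes m}|v\rangle|\sqrt{\Tr\,\Pi\theta_B^{\otimes m}}.
\end{equation}
Choose $\alpha>1$ and a neighborhood of $\tau$ on which the R\'enyi entropy of order $\alpha$ is at least $H(\tau)-\delta$. If $\theta_B$ lies in this neighborhood, H\"older's inequality gives $\Tr\,\Pi\theta_B^{\otimes m}\leq2^{-m\delta(\alpha-1)/\alpha}$.

Otherwise apply a fixed informationally complete measurement to each of the $m$ systems. By Hoeffding's inequality for the $k$ independent blocks, the empirical distribution of outcomes in the state $\sigma$ is exponentially concentrated near the outcome distribution of $\tau$. In the state $\theta_B^{\otimes m}$ it is exponentially concentrated near that of $\theta_B$. These two distributions are separated uniformly in $\theta$. By monotonicity of the fidelity, $|\langle\theta^{\otimes m}|v\rangle|$ is exponentially small uniformly in $\theta$.

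So (\ref{finetti}) tends to zero. Take for $\Pi$ the spectral projector of $\sigma$ corresponding to the eigenvalues not less than $2^{-m(H(\tau)-2\delta)}$. This gives $\liminf_k H(\sigma)/m\geq H(\tau)-2\delta$, as required.

If $d_B=+\infty$, take channels $\Lambda_j:B\to B$ with finite-dimensional ranges converging strongly to the identity. Note that
$$
J(\Psi,\psi)=n^{-1}H(\Psi^{\otimes n}(\psi)\|\Psi(\bar\psi)^{\otimes n}).
$$
We have $C(\Psi)\geq C(\Lambda_j\circ\Psi)\geq J(\Lambda_j\circ\Psi,\psi)$. Lower semicontinuity of the relative entropy completes the proof. $\square$

\section{A converse to the continuity bound for the quantum and private capacities}

The proof of Theorem \ref{main} needs only an upper bound on the entropy of $n$ outputs. The coherent information contains such entropies with both signs. We show here that this difference is essential. For channels $\Phi_0$ and $\Phi_1$ we write $\Phi_p=(1-p)\Phi_0+p\Phi_1$.

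\begin{theorem}\label{univ}
Let $f$ be a function on $[0,1]$ such that $f(0)=3/20$ and $|f(p)-f(p')|\leq|p-p'|/20$ for all $p,p'$. For any $\delta>0$ and all sufficiently large $d$ there are channels $\Phi_0$ and $\Phi_1$, with output dimension $d$ and input dimension at most $d$, such that
$$
(f(p)-\delta)\log d\leq Q(\Phi_p)\leq P(\Phi_p)\leq(f(p)+\delta)\log d\quad\textrm{for all }\,p\in[0,1].
$$
\end{theorem}

A Lipschitz function is the upper envelope of tent functions. We build one channel for each tent in a finite family and let the sender choose among them. The main task is to show that she gains almost nothing by entangling different choices.

\subsection{Selectors and locks}

Let $N$ be a multiple of $\ell$. We call a register of $\ell$ qubits a \emph{slot of size $\ell$}.

A \emph{selector} takes $2N/\ell$ pairs of slots. For each pair it tosses a fair coin and outputs the coin and the slot chosen by it. So it transmits $2N$ qubits and at most $2N$ bits.

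A \emph{lock} is specified by an integer $k\in[0,2N]$ and a binary $(4N-k)\times4N$ matrix $G$. Its input consists of $4N/\ell$ \emph{control slots} and a \emph{data register} of $k$ qubits. Fix $2^\ell$ mutually unbiased bases of a slot \cite{WF}. Identify the additive group $\{0,1\}^{4N}$ with the field of $2^{4N}$ elements. The lock acts as follows.
\begin{enumerate}
\item It measures each control slot in one of these bases, chosen uniformly and independently. Let $b$ be the list of bases and $z\in\{0,1\}^{4N}$ the list of outcomes.
\item It draws a uniform field element $\alpha$. It applies to the data register the Pauli operator $U_{\alpha z}$ indexed by the first $2k$ bits of the product $\alpha z$.
\item It outputs the data register and the classical values $b$, $\alpha$ and $Gz$.
\end{enumerate}
The output dimension of a lock is $2^{12N}$.

For any $k$-qubit Pauli operator $W\neq I$ we have $U_{\alpha z}^*WU_{\alpha z}=\kappa_W(\alpha z)W$, where $\kappa_W$ is a nontrivial additive character of the field. It follows that
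\begin{equation}\label{orth}
\Ex_\alpha\,\kappa_W(\alpha z)\kappa_W(\alpha z')=0\qquad\textrm{if }\,z\neq z'.
\end{equation}

Selectors can open a lock with the same slot size, by delivering purifications of its control slots. The next lemma shows that they are almost useless for locks with much larger slots. It is proved in Section 4.3.

\begin{lemma}\label{key}
For any $\ell$ and $\eta>0$ there are $\ell'\geq\ell$ and $n_0$ with the following property. Let $\,\Xi$ be a tensor product of
\begin{itemize}
\item at most $n$ selectors with slot sizes at most $\ell$,
\item at most $n$ locks with slot sizes at least $\ell'$,
\item the identity channel on $q\leq5nN$ qubits,
\end{itemize}
where all the selectors and locks have the same parameter $N$. If $nN\geq n_0$, then $P^{(1)}(\Xi)\leq q+\eta nN+4$.
\end{lemma}

\subsection{Proof of Theorem \ref{univ}}

We may assume that $\delta<1$. Put $u=20f$ and $\eta=\delta/3$. Take an integer $M\geq9/\delta$ and let $p_s=s/M$, $s=0,\ldots,M$. The numbers $c_s=u(p_s)-1-p_s$ lie in $[0,2]$, and for all $p$ and $s$
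\begin{equation}\label{tent}
2\min\{p,p_s\}+1-p+c_s=u(p_s)-|p-p_s|\leq u(p).
\end{equation}

Let $\ell_0=1$, and let $\ell_{s+1}$ be the number $\ell'$ given by Lemma \ref{key} for $\ell=\ell_s$ and $\eta$. Let $N$ be the largest multiple of $\ell_0\cdots\ell_M$ not exceeding $\frac1{20}\log d$. For $j=0,1$ let $\Psi_{s,j}$ be the tensor product of the following three channels:
\begin{itemize}
\item a selector with slot size $\ell_s$, whose output is discarded if $j=0$;
\item a lock with slot size $\ell_s$, with $k_s=\lfloor2Np_s(1-\eta)\rfloor$ data qubits and with a matrix $G_s$ chosen below;
\item the identity channel on $N+\lfloor Nc_s\rfloor$ qubits, followed by complete dephasing of the first $N$ qubits if $j=1$.
\end{itemize}

The input space of $\Phi_j$ is the direct sum over $s$ of the input spaces of $\Psi_{s,j}$. The channel $\Phi_j$ measures $s$, applies $\Psi_{s,j}$ and appends the classical label $(s,j)$ to the output. Its input dimension is at most $(M+1)2^{13N}$. Its output dimension is at most $2(M+1)2^{19N}$. Both are at most $d$ for large $d$, and we embed the output in $\mathbb{C}^d$.

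\smallskip
\emph{Upper bound.} Fix $p$ and an input ensemble for $\Phi_p^{\otimes n}$. By fact (b) its private information is at most the expectation of $P^{(1)}(\bigotimes_i\Psi_{s_i,j_i})$. Here the bits $j_i$ equal $1$ with probability $p$ and are independent of $s_1,\ldots,s_n$.

For fixed labels we simulate $\bigotimes_i\Psi_{s_i,j_i}$ by pre- and post-processing, with a noiseless classical channel allowed.
\begin{itemize}
\item If $p_{s_i}\leq p$, keep the selector. The sender applies the lock herself and sends its quantum output by $k_{s_i}\leq2Np_{s_i}$ noiseless qubits.
\item If $p_{s_i}>p$, keep the lock. The sender applies the selector herself, which takes $2Nj_i$ noiseless qubits.
\item In both cases the third factor takes $N(1-j_i)+\lfloor Nc_{s_i}\rfloor$ noiseless qubits.
\end{itemize}
The total number $q$ of noiseless qubits is at most $5nN$. By (\ref{tent}) its expectation is at most $nNu(p)$.

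Let $t$ be the largest index with $p_t\leq p$. The selectors that are kept have slot sizes at most $\ell_t$. The locks that are kept, if any, have slot sizes at least $\ell_{t+1}$. So facts (a), (b) and Lemma \ref{key} give
$$
P^{(1)}(\Phi_p^{\otimes n})\leq nN(u(p)+\eta)+4
$$
for large $n$. Hence $P(\Phi_p)\leq(f(p)+\delta)\log d$.

\smallskip
\emph{Lower bound.} Let first $p=p_s$. Use $m=2N/\ell_s$ copies of $\Phi_p$, choosing the index $s$ in all of them. Group the control slots of each lock into $m$ pairs. For all $i$ and $i'$, prepare the $i'$-th pair of the $i$-th lock and the $i$-th pair of the $i'$-th selector in a maximally entangled state, slot by slot.

Suppose that the receiver obtains the partner of a control slot. He measures it in the basis conjugate to the announced one and learns the corresponding $\ell_s$ bits of $z$. For a given lock, each pair yields one such slot independently with probability $p_s$. The distribution of the known positions is the same for all the locks.

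Assume that $p_s>0$. With probability tending to one as $N\to\infty$, at most $4N-2Np_s(1-\eta/2)$ bits of $z$ remain unknown. In this case the corresponding columns of a uniformly random $(4N-k_s)\times4N$ matrix are linearly dependent with probability at most $2^{-\eta Np_s}$. So we can fix $G_s$ for which these columns are independent with probability $1-o(1)$. When they are, the receiver finds $z$ from $G_sz$ and undoes $U_{\alpha z}$. Otherwise he discards the data register. If $p_s=0$, there are no data and $G_s$ is arbitrary.

Given the labels and the coins, each data qubit and each qubit of the third factor is now transmitted perfectly, dephased or discarded. For the maximally mixed input such a qubit contributes, respectively, $1$, $0$ or $-1$ to the coherent information. Hence
$$
Q(\Phi_{p_s})\geq(1-o(1))k_s+N(1-p_s)+\lfloor Nc_s\rfloor\geq N(u(p_s)-2\eta-o(1)).
$$

For arbitrary $p$ choose $s$ with $|p-p_s|\leq1/M$. Then $\frac12\|\Phi_p-\Phi_{p_s}\|_\diamond\leq1/M$, and (\ref{cb}) gives
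$$
Q(\Phi_p)\geq(f(p)-\eta-3/M-o(1))\log d
$$
uniformly in $p$. Since $\eta+3/M<\delta$, the theorem follows. $\square$

\subsection{Small slots do not open large locks}

\emph{Proof of Lemma \ref{key}.} The output of $\Xi$ consists of
\begin{itemize}
\item the data registers $Y$ of the locks, having $k\leq2nN$ qubits in total;
\item the output $V$ of the identity channel;
\item the classical outputs $O$ of the locks;
\item the outputs $F$ of the selectors.
\end{itemize}
The environment has a copy of $O$, the coins and the slots that were not selected. By flipping all the coins it obtains a system which has the same joint state with $X$ as $OF$. So for any input ensemble
\begin{equation}\label{priv}
\begin{array}{rl}
I(X\!:\!YVOF)-I(X\!:\!\mathcal{E})\!\!&\leq\,I(X\!:\!YV|OF)\\[4pt]
&\leq\,k+q-\min\limits_\rho H(YV|OF)_{\Xi(\rho)}.
\end{array}
\end{equation}

Let $\gamma$ be given by Lemma \ref{sc} below for $\ell$ and $\eta/2$. Take $\ell'\geq\max\{\ell,13/\gamma\}$. We will show that, for large $nN$ and any input state $\rho$,
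\begin{equation}\label{claim}
0\leq Z\leq I,\quad\Tr_{YV}Z\leq2^{k-\eta nN}I\quad\Longrightarrow\quad\Tr\,Z\,\Xi(\rho)\leq2^{-\gamma nN}.
\end{equation}
Then Lemma \ref{test} below, with $a=q+\eta nN$, bounds (\ref{priv}) by $q+\eta nN+14nN2^{-\gamma nN}+3$. This proves the lemma.

To prove (\ref{claim}) we split $Z$ into mean-zero components, a device used for decoupling in \cite{CW}. By pinching we may assume that $Z$ is diagonal in all the classical registers. So $Z$ is a family of operators $Z(b,\alpha,y)$ on $YVF$. Here $b$, $\alpha$ and $y$ collect the bases, the field elements and the values $Gz$ of all the locks.

\smallskip
\emph{Step 1: the data registers.} Expand $Z=\sum_WW\otimes Z_W$ in the Hermitian Pauli operators on $Y$. Since $Z^2\leq Z$, for all $b,\alpha,y$ we have
\begin{equation}\label{parseval}
\sum_W\Tr_VZ_W^2=2^{-k}\,\Tr_{YV}Z^2\leq2^{-\eta nN}I.
\end{equation}
For a set $\sigma$ of locks let $Y_\sigma$ be their data registers, having $k_\sigma$ qubits. Let $Z_\sigma$ be the sum of the terms in which $W$ is nontrivial exactly at the locks in $\sigma$. It is obtained from $Z$ by applying $\id-\mathcal{D}$ at these locks and $\mathcal{D}$ at the others, where $\mathcal{D}$ is the completely depolarizing map. Hence $\|Z_\sigma\|\leq2^{|\sigma|}$.

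Consider the operators
$$
L_\sigma(b,z)=\Ex_\alpha\,U_{\alpha z}^*Z_\sigma(b,\alpha,Gz)U_{\alpha z}
=\sum_WW\otimes\Ex_\alpha\left[\kappa_W(\alpha z)Z_W(b,\alpha,Gz)\right]
$$
on $Y_\sigma VF$. Here $W$ runs over the terms of $Z_\sigma$, and $\kappa_W(\alpha z)=\prod_{i\in\sigma}\kappa_{W_i}(\alpha_iz_i)$.

Fix $b$, $y$ and the outcomes $z_i$ of the locks outside $\sigma$. By (\ref{orth}) the functions $\alpha\mapsto\kappa_W(\alpha z)$ are orthonormal for different $z_\sigma=(z_i)_{i\in\sigma}$. Bessel's inequality for vector-valued functions gives
$$
\sum_{z_\sigma:\,Gz=y}\left(\Ex_\alpha\left[\kappa_W(\alpha z)Z_W(b,\alpha,y)\right]\right)^2\leq\Ex_\alpha\,Z_W(b,\alpha,y)^2.
$$
Together with (\ref{parseval}) this shows that
$$
\sum_{z_\sigma:\,Gz=y}\Tr_{Y_\sigma V}L_\sigma(b,z)^2\leq2^{k_\sigma-\eta nN}I.
$$
There are $2^{4N|\sigma|}$ values of $z_\sigma$, and they produce at most $2^{4N|\sigma|-k_\sigma}$ values of $y$. So, averaging over \emph{uniform} $b$ and $z$, we obtain
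\begin{equation}\label{L2}
\Ex_{b,z}\,\Tr_{Y_\sigma V}L_\sigma(b,z)^2\leq2^{-\eta nN}I.
\end{equation}

\smallskip
\emph{Step 2: the control slots.} For a control slot $j$ let $\Ex_j$ denote the uniform average over its outcome. For a set $\tau$ of control slots put
$$
L_{\sigma\tau}=\prod_{j\in\tau}(1-\Ex_j)\prod_{j\notin\tau}\Ex_j\;L_\sigma,\qquad
T_{\sigma\tau}=\Ex_b\sum_z\Pi_{b,z}\otimes L_{\sigma\tau}(b,z),
$$
where $\Pi_{b,z}$ are the measurement projectors. Then $\|T_{\sigma\tau}\|\leq2^{|\sigma|+|\tau|}$.

The operator $T_{\sigma\tau}$ acts trivially on the control slots outside $\tau$. We regard it as an operator on $RF$, where $R$ consists of $Y_\sigma$, $V$ and the slots in $\tau$. Let $\bar L$ be the average of $L_{\sigma\tau}$ over the bases of the slots outside $\tau$.

Expand the partial trace of $T_{\sigma\tau}^2$ over the slots in $\tau$ as a double sum over $(b,z)$ and $(b',z')$. Suppose that $b$ and $b'$ differ at a slot $j\in\tau$. Then the overlap of the two projectors at this slot does not depend on the outcomes. Such terms sum to zero, since $\Ex_j\bar L=0$. Each slot has as many bases as outcomes, so the remaining terms sum to $\Ex_{b,z}\bar L^2$.

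The map $L_\sigma\mapsto\bar L$ is an orthogonal projection on functions of $(b,z)$. Hence $\Ex_{b,z}\bar L^2\leq\Ex_{b,z}L_\sigma^2$, and (\ref{L2}) gives
$$
\Tr_RT_{\sigma\tau}^2\leq2^{-\eta nN}I.
$$

\smallskip
\emph{Step 3: the selectors.} Let $T_{\sigma\tau}(x)$ be the block of $T_{\sigma\tau}$ corresponding to the list of coins $x$. It acts on $R$ and on the input slots selected by $x$. By construction,
$$
\Tr\,Z\,\Xi(\rho)=\sum_{\sigma,\tau}\Tr\,\rho\,\Ex_xT_{\sigma\tau}(x).
$$
The selectors contain at most $2nN$ pairs. We add pairs of one-dimensional registers to make this number equal to $m=2nN$. Lemma \ref{sc}, applied to $2^{-|\sigma|-|\tau|}T_{\sigma\tau}$, gives
$$
\|\Ex_xT_{\sigma\tau}(x)\|\leq2^{|\sigma|+|\tau|}\,2^{-2\gamma nN}.
$$
There are at most $4nN/\ell'$ control slots, and there are no more locks than control slots. Therefore
$$
\Tr\,Z\,\Xi(\rho)\leq3^{8nN/\ell'}\,2^{-2\gamma nN}\leq2^{-\gamma nN},
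$$
which is (\ref{claim}). $\square$

\medskip
The next lemma is an operator form of the exponential strong converse for a symmetric channel. For antidegradable channels this converse is due to Kondra et al.\ \cite{Kon}, whose polynomial method we adapt. Arbitrary finite-dimensional channels are treated in \cite{CT,BT}.

\begin{lemma}\label{sc}
For any $\ell$ and $\eta>0$ there are $\gamma>0$ and $m_0$ with the following property. Consider a system $R$ and $m\geq m_0$ pairs of registers, each register having at most $\ell$ qubits. For $x\in\{0,1\}^m$ let $T_x$ be a Hermitian operator on $R$ and the $m$ registers selected by $x$. If $\,\|T_x\|\leq1$ and $\,\Tr_RT_x^2\leq2^{-\eta m}I$ for all $x$, then $\|\Ex_xT_x\|\leq2^{-\gamma m}$.
\end{lemma}

\emph{Proof.} Let $T$ and $T'$ be Hermitian operators on $RF$ and $RF'$, where $F$ and $F'$ are disjoint systems. Their matrix elements $T_{ab}$ and $T'_{bc}$ in a basis of $R$ commute. So for unit vectors $\phi$ and $\psi$
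$$
\langle\phi|TT'|\psi\rangle=\sum_{a,b,c}\langle(T'_{bc})^*\phi_a|T_{ab}\psi_c\rangle,
$$
and the Cauchy--Schwarz inequality gives $\|TT'\|^2\leq\|\Tr_RT^2\|\,\|\Tr_RT'^2\|$. If $x$ and $x'$ agree in $j$ places, we can include their $j$ common registers in $R$. This yields
\begin{equation}\label{overlap}
\|T_xT_{x'}\|\leq2^{\ell j-\eta m}.
\end{equation}

Choose $\beta\in(0,1/2)$ such that $h_2(\beta)+\ell\beta\leq\eta/2$. We use a standard polynomial approximation (cf.\ \cite{BCWZ}). Let $\theta\in(0,\beta/2]$, $j_0=\lfloor\theta m\rfloor$, $j_1=\lfloor\beta m/2\rfloor$ and
$$
\pi(t)=\frac{\mathcal{T}_{j_1}\!\left(\frac{m+j_0-2t}{m-j_0}\right)}{\mathcal{T}_{j_1}\!\left(\frac{m+j_0}{m-j_0}\right)}\;\prod_{j=1}^{j_0}\left(1-\frac tj\right),
$$
where $\mathcal{T}_{j_1}$ is the Chebyshev polynomial. Then $\deg\pi\leq\beta m$, $\pi(0)=1$ and
$$
|\pi(t)|\leq2\binom{m}{j_0}e^{-2j_1\sqrt{j_0/m}},\qquad t=1,\ldots,m.
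$$
Take $\theta$ so small that $\theta\ln(e/\theta)<\beta\sqrt\theta$. Then, for some $\gamma'>0$, the right hand side is at most $2^{-\gamma'm}$ for large $m$.

Consider functions on $\{0,1\}^m$ with the uniform measure. Let $X_i$ flip the $i$-th argument, $X=\prod_iX_i$ and $\mathcal{N}=\sum_i(1-X_i)/2$. The operator $\mathcal{N}$ has spectrum $\{0,\ldots,m\}$, and its kernel consists of the constants. So $\pi(\mathcal{N})X$ differs from the projection onto the constants by at most $2^{-\gamma'm}$ in norm. Its matrix entries have modulus at most one. The entry $(x,x')$ vanishes unless $x$ and $x'$ agree in at most $\beta m$ places. Hence each row has at most $2^{mh_2(\beta)}$ nonzero entries.

For a unit vector $\psi$ put $v(x)=T_x\psi$. By (\ref{overlap}),
$$
\|\Ex_xv(x)\|^2\leq2^{-\gamma'm}+|\langle v|\pi(\mathcal{N})Xv\rangle|\leq2^{-\gamma'm}+2^{-\eta m/2}.
$$
This proves the lemma with $\gamma=\frac13\min\{\gamma',\eta/2\}$. $\square$

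\begin{lemma}\label{test}
Let $\rho$ be a state of a system $BF$, $d=\dim\H_B$ and $a\geq0$. Suppose that $\Tr Z\rho\leq\epsilon$ whenever $0\leq Z\leq I$ and $\Tr_BZ\leq2^{-a}d\,I$. Then
$$
\log d-H(B|F)_\rho\leq a+2\epsilon\log d+3.
$$
\end{lemma}

\emph{Proof.} Let $\rho_c=I_B/d$. By the minimax theorem,
$$
\min_{\sigma_F}\Tr[\rho-2^a\rho_c\otimes\sigma_F]_+=\max_{0\leq Z\leq I}\left(\Tr Z\rho-2^ad^{-1}\|\Tr_BZ\|\right)\leq\epsilon,
$$
where the minimum is over states. Take a minimizer $\sigma_F$ and put $\tau=\rho_c\otimes\frac12(\sigma_F+\rho_F)$. Then $\Tr[\rho-t\tau]_+\leq\epsilon$ for $t\geq2^{a+1}$. This trace vanishes for $t\geq2d^2$, since $\rho\leq d^2\rho_c\otimes\rho_F$. So (\ref{frenkel}) gives
$$
\log d-H(B|F)_\rho\leq H(\rho\|\tau)\leq a+1+2\epsilon\log d+\log e.\quad\square
$$

\section{Applications}

\subsection{Corners of the classical capacity and of its upper bounds}

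\begin{corollary}\label{corner}
Let $\Phi_0$ and $\Phi_1$ satisfy (\ref{cond}) and let $c(p)=C(\Phi_p)$. For any $p\in(0,1)$,
$$
\limsup_{t\to+0}\frac{c(p)-c(p-t)}{t}\leq\liminf_{t\to+0}\frac{c(p+t)-c(p)}{t}.
$$
At every local maximum in $(0,1)$ the function $c$ is differentiable, with derivative zero.
\end{corollary}

\emph{Proof.} The channel $\Phi_p$ satisfies (\ref{cond}), and $\Delta=\Phi_1-\Phi_0$ lies in $\L_{\Phi_p}$. By (\ref{sub}), $c(p+t)\geq c(p)+t\xi(\Delta)-o(|t|)$ for both signs of $t$. So $\xi(\Delta)$ lies between the two limits. At a local maximum this inequality forces $\xi(\Delta)=0$ and $c(p+t)-c(p)=o(|t|)$. $\square$

\medskip
Upper bounds on $C$ are often combined by taking their minimum. The minimum has a concave corner where two bounds cross with different slopes. If this happens inside a segment of channels satisfying (\ref{cond}), Corollary \ref{corner} shows that neither bound is attained at the crossing. Theorem \ref{main}B makes this quantitative.

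\begin{corollary}\label{gap}
Let $\Phi$ and $K$ be as in Theorem \ref{main}, and let $\Delta\in\B_\Phi$. Suppose that $C(\Phi+x\Delta)\leq U+ax-b|x|$ for all $x\in[-1,1]$, where $b>0$. Then
$$
C(\Phi)\leq U-\beta e^{-1-K/\beta},\qquad\beta=\min\{b/2,\,b^2/8\}.
$$
\end{corollary}

\emph{Proof.} Let $\Gamma=U-C(\Phi)\geq0$. We may assume that $\Gamma<\beta$. For $\lambda=\min\{1,b/4\}$ we have $D_\Phi(\lambda s)-2\lambda^2s\geq\beta s-\Gamma$. So (\ref{dini}) shows that $\Gamma>0$ and that
$$
K\geq\int_{\Gamma/\beta}^1(\beta s-\Gamma)\frac{ds}{s^2}\geq\beta\ln\frac\beta\Gamma-\beta.\quad\square
$$

In particular, a corner with $b$ of order $\log d_B$ yields an improvement of order $\log d_B$.

\subsection{Limiting profiles of capacities}

Call a function $f$ on $[0,1]$ a \emph{profile} of a capacity $F$ if
$$
f(p)=\lim_{k\to\infty}\frac{F(\Phi^{(k)}_p)}{\log d_k},\qquad p\in[0,1],
$$
for some segments $\Phi^{(k)}_p$ of finite-dimensional channels with output dimensions $d_k\to\infty$. This is the scale on which the main term of (\ref{cb}) is tight for $Q$.

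\begin{corollary}\label{profiles}
{\rm A)} A function $f$ on $[0,1]$ is Lipschitz if and only if $a+bf$ is a profile of $\,Q$ for some $a$ and some $b>0$. The same holds for $P$.

{\rm B)} If $f$ is a profile of $\,C$, then for any $p\in(0,1)$ and $r=\min\{p,1-p\}$
\begin{equation}\label{dini-f}
\int_0^1\left[f(p)-\tfrac12f(p+rs)-\tfrac12f(p-rs)\right]_+\frac{ds}{s^2}\leq2.
\end{equation}
\end{corollary}

\emph{Proof.} Profiles of $Q$ are Lipschitz by (\ref{cb}), and profiles of $P$ are Lipschitz by the corresponding bound in \cite{LS}. Conversely, if $f$ is Lipschitz, Theorem \ref{univ} applies to $3/20+b(f-f(0))$ for small $b>0$.

To prove B note that $r(\Phi_1-\Phi_0)\in\B_{\Phi_p}$ for any segment. Divide (\ref{dini}) with $\lambda=1$ by $\log d_k$ and apply Fatou's lemma. $\square$

\medskip
So a profile of $Q$ or $P$ can be monotone on no interval, and it can have concave corners at a dense set of points. A single concave corner makes the integral in (\ref{dini-f}) diverge. It follows that (\ref{dini}) is false for $Q$ and $P$, even if $K$ is replaced by any fixed multiple of $\log d_B$.

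\subsection{Remaining questions}

We do not decide whether $C$ is convex. Nor do we know whether uniform boundedness of the integrals in (\ref{dini-f}) suffices for a Lipschitz function to be a profile of $C$ after a shift and a rescaling.

Theorem \ref{univ} concerns the limit of large dimension. It does not give an exact concave corner of $Q$ in a fixed dimension. Its constants $1/20$ and $3/20$ have not been optimized.

\end{document}
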